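# A DIRECT PROOF OF THE ERROR BOUND THEOREM FOR CONSTRAINTS WITH TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot showed that a metric constraint qualification yields a local error bound for the constraint $G(x)\cap C\neq\varnothing$ on an Asplund space, when the feasible set is closed, $C$ is convex, and the multimap $G$ satisfies two regularity conditions. We prove this theorem directly from the definition of an Asplund space, without any variational principle, sum rule, renorming, or separable reduction. The main step is a short construction of Fréchet normals by successive corrections. Examples show that two requirements left implicit in the original statement, the convexity of $C$ and the agreement of two neighborhoods, cannot be dropped.

**Key words.** Asplund space, error bounds, Fréchet normal, multiplier, qualification conditions

**AMS subject classifications.** 49J52, 49K27, 90C30, 90C46, 46B20

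## 1. Introduction.

We are concerned with the feasible set of the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } G(x)\cap C\neq\varnothing,$$

in which $G:X\rightrightarrows Y$ is a multimap between Banach spaces and $C\subset Y$ is closed. A typical choice is a ball $G(x):=B[g(x),r(x)]$, whose radius is the tolerance granted in the constraint $g(x)\in C$. Throughout, the set

$$F:=\{x\in X: G(x)\cap C\neq\varnothing\}$$

is assumed to be closed, and points $\overline x\in F$ and $\overline y\in G(\overline x)\cap C$ are fixed. The violation of the constraint is measured by $g_{C,G}(x):=\inf\{d_C(y):y\in G(x)\}$. The *error bound property* with constant $\beta>0$ reads

$$\text{(EB)}\qquad d_F(x)\le\beta\, g_{C,G}(x)\quad\text{for all } x \text{ near } \overline x .$$

For smooth maps and convex $C$, Azé [1] characterized (EB) by the existence of Lagrange multipliers. Penot [13] treated $(\mathcal P)$ by a cycle of implications linking (EB), multipliers, and constraint qualifications. The substantial implication is [13, Thm. 15], which returns from a constraint qualification to (EB). It requires that $X$ be an Asplund space, that $C$ be convex, and that $G$ satisfy two regularity conditions. Our purpose is to give it an elementary and complete proof.

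The difficulty is to find, for $x\notin F$, a Fréchet normal to $F$ that points almost toward $x$. Penot obtains it from Ekeland's principle [6] and Fabian's approximate sum rule [7]. The shortest route we know in the literature quotes the approximate projection theorem of Zheng and Ng [16, Thm. 3.1], after which little remains to be done; see [10, sect. 4] and [17] for arguments of this type. That theorem rests on the same two tools. The sum rule is in turn proved by combining four results:

- the separability of the duals of separable subspaces of $X$;
- a smooth renorming of these subspaces;
- the Borwein–Preiss principle [3];
- a separable reduction.

The reduction was simplified in [5], and it is still the method presented in the recent survey [8]. Some argument producing normals is unavoidable, since Penot's theorem itself implies that nonzero Fréchet normals exist densely on the boundary of every closed set (Example 3).

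We replace this whole chain with one lemma and one iteration. The lemma says that a Lipschitzian function lies almost below an affine function on some small ball. The iteration uses it to correct a functional that is almost normal to $F$ at one scale into a functional that is more nearly normal at a smaller scale. The corrections are summable, and the limit is an exact normal.

The statements of both steps are known. The lemma is a one-sided form of the affine approximation property of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [2, sect. 2]. Its proof uses the idea of nearly maximal difference quotients, familiar from the work of Preiss [14] and of Lindenstrauss and Preiss [11]. The outcome of the iteration is the theorem of Zheng and Ng. Our contribution is the direct passage from the first to the second, which we have not found in the literature.

Section 2 contains this construction, and section 3 derives the error bound. Section 4, which the main proof does not use, adds the implications involving multipliers. Section 5 tests the assumptions on examples.

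We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $B_{X^*}$ for the closed unit ball of $X^*$, and $d_E$ for the distance to a set $E$. A multimap is identified with its graph.

## 2. Preliminaries on normals in Asplund spaces.

A Banach space $X$ is an *Asplund space* if every continuous convex function on $X$ is Fréchet differentiable at the points of a dense set. One such point will be enough.

Except in section 4, subdifferentials and normal cones are those of Fréchet. Thus $u^*\in\partial\varphi(u)$ means that $\langle u^*,w-u\rangle\le\varphi(w)-\varphi(u)+o(\|w-u\|)$ as $w\to u$. For $u\in F$, the relation $u^*\in N(F,u)$ means that $\langle u^*,v-u\rangle\le o(\|v-u\|)$ as $v\to u$ in $F$. The coderivative of $G$ is

$$D^*G(u,v)(v^*):=\{u^*\in X^*:(u^*,-v^*)\in N(G,(u,v))\}.$$

We need the standard inclusion

$$N(F,u)\cap B_{X^*}\subset\partial d_F(u).\tag{1}$$

To check it, take $u^*$ in the left-hand side and $w$ with $0<\|w-u\|\le1$. Pick $v\in F$ with $\|w-v\|\le d_F(w)+\|w-u\|^2$. Then $\|v-u\|\le3\|w-u\|$, so that $\langle u^*,w-u\rangle\le\|w-v\|+\langle u^*,v-u\rangle\le d_F(w)+o(\|w-u\|)$.

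The Asplund property enters only through the following lemma.

**LEMMA 1.** *Let $f$ be a Lipschitzian function with rate $\kappa$ on an Asplund space $X$, let $U$ be an open ball of $X$, and let $\delta>0$. Then there exist a ball $B[z,r]\subset U$, with $r>0$, and $z^*\in\kappa B_{X^*}$ such that*

$$f(z+h)\le f(z)+\langle z^*,h\rangle+\delta r\qquad\text{whenever }\|h\|\le r .$$

*Proof.* For $h\in X$ set

$$p(h):=\sup\Big\{\frac{f(a+th)-f(a)}{t}:\ t>0,\ a\in U,\ a+th\in U\Big\}.$$

The function $p$ is positively homogeneous, and $|p(h)|\le\kappa\|h\|$. For any $M>0$, the supremum is unchanged if we keep only the pairs $(a,t)$ with $B[a,Mt]\subset U$. Indeed, the segment $[a,a+th]$ is at a positive distance from $X\setminus U$, and when it is cut into many equal pieces, one of them has a quotient at least as large. Taking $M>\|h\|+\|h'\|$ and passing from $a$ to $a+t(h+h')$ through $a+th$, we get $p(h+h')\le p(h)+p(h')$.

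Thus $p$ is convex and Lipschitzian with rate $\kappa$, so it has a Fréchet derivative $z^*\in\kappa B_{X^*}$ at some point $e$. Choose $s>0$ such that

$$p(e+h)\le p(e)+\langle z^*,h\rangle+\delta s/2\qquad\text{for }\|h\|\le s .$$

Then choose $(a,t)$ with $B[a,(\|e\|+s)t]\subset U$ and $f(a+te)-f(a)\ge tp(e)-t\delta s/2$. Set $z:=a+te$ and $r:=ts$. Then $B[z,r]\subset U$, and for $\|h\|\le r$,

$$f(z+h)-f(a)\le tp(e+h/t)\le tp(e)+\langle z^*,h\rangle+\delta r/2\le f(z)-f(a)+\langle z^*,h\rangle+\delta r .\qquad\square$$

We now construct the normal required in section 3.

**PROPOSITION 2** (cf. [16, Thm. 3.1]). *Let $F$ be a nonempty closed subset of an Asplund space $X$, let $x\in X\setminus F$, and let $\eta\in\,]0,1[$. Then there exist $u\in F$ and $u^*\in N(F,u)\cap B_{X^*}$ such that*

$$\|x-u\|\le(1+\eta)d_F(x),\qquad\langle u^*,x-u\rangle\ge(1-\eta)\|x-u\| .$$

*Proof.* After a dilation we may assume that $d_F(x)=1$. Fix $\lambda\in\,]0,1/10]$ and set $\lambda_n:=\lambda^n$.

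*Construction.* Start with $S_0:=F$, $u_0:=x$, $u_0^*:=0$, and $r_0:=\lambda$. Given $S_n,u_n,u_n^*,r_n$, consider

$$f_n(z):=\sup_{v\in S_n}\big(\langle u_n^*,v\rangle-\lambda_n\|v-z\|\big).$$

This function is finite, since $u_0^*=0$ and $S_n$ will be bounded for $n\ge1$. It is Lipschitzian with rate $\lambda_n$. Lemma 1, with $U:=B(u_n,\lambda_nr_n)$ and $\delta:=\lambda_{n+1}^2/2$, provides a ball $B[z_n,r_{n+1}]$ and a functional $z_n^*$. They satisfy

$$\|z_n-u_n\|\le\lambda_nr_n,\qquad r_{n+1}\le\lambda_nr_n,\qquad\|z_n^*\|\le\lambda_n .\tag{2}$$

Pick $u_{n+1}\in S_n$ attaining the supremum $f_n(z_n)$ up to $\delta r_{n+1}$, and set

$$u_{n+1}^*:=u_n^*-z_n^*,\qquad S_{n+1}:=S_n\cap B[u_{n+1},r_{n+1}].$$

The inequality $f_n(z_n+h)\le f_n(z_n)+\langle z_n^*,h\rangle+\delta r_{n+1}$ shows that, for all $v\in S_n$ and $\|h\|\le r_{n+1}$,

$$\langle u_n^*,v-u_{n+1}\rangle+\lambda_n\|u_{n+1}-z_n\|\le\lambda_n\|v-z_n-h\|+\langle z_n^*,h\rangle+\lambda_{n+1}^2r_{n+1}.\tag{3}$$

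The rest of the proof consists of substitutions in (3).

*Convergence.* For $v\in S_{n+1}$, the choice $h:=v-u_{n+1}$ gives $\langle u_{n+1}^*,v-u_{n+1}\rangle\le\lambda_{n+1}^2r_{n+1}$. Shifting the index, we get $\langle u_n^*,u_{n+1}-u_n\rangle\le\lambda_n^2r_n$ for $n\ge1$. For such $n$, the choice $v:=u_n$, $h:=0$ and (2) then give

$$\lambda_n\|u_{n+1}-z_n\|\le\langle u_n^*,u_{n+1}-u_n\rangle+\lambda_n\|u_n-z_n\|+\lambda_{n+1}^2r_{n+1}\le3\lambda_n^2r_n .$$

Hence $\|u_{n+1}-u_n\|\le4\lambda_nr_n$. Summing geometric series, we find that $(u_n)$ and $(u_n^*)$ have limits $u\in F$ and $u^*\in X^*$, and that for $n\ge1$

$$\|u-u_n\|\le5\lambda_nr_n\le r_n/2,\qquad\|u^*-u_n^*\|\le2\lambda_n,\qquad\|u_n^*\|\le2 .\tag{4}$$

*Normality.* Let $v\in F$ be such that $t:=\|v-u\|\in\,]0,r_1/2]$, and take $n\ge1$ with $r_{n+1}<2t\le r_n$. By (4) we have $\|v-u_m\|\le r_m$ for $1\le m\le n$, so $v\in S_n$. Also $\|u-u_{n+1}\|\le10\lambda_{n+1}t\le\lambda_nt$, so that $\|v-u_{n+1}\|\le 2t$. Relation (3) with $h:=0$ and the triangle inequality yield

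$$\langle u_n^*,v-u_{n+1}\rangle\le\lambda_n\|v-u_{n+1}\|+\lambda_{n+1}^2r_{n+1}\le3\lambda_nt .$$

Therefore

$$\langle u^*,v-u\rangle=\langle u_n^*,v-u_{n+1}\rangle+\langle u_n^*,u_{n+1}-u\rangle+\langle u^*-u_n^*,v-u\rangle\le7\lambda_nt .$$

Since $n\to\infty$ as $t\to0$, we obtain $u^*\in N(F,u)$.

*Direction.* Set $w:=z_0-u_1$, so that $\|w\|\ge1-\lambda\ge r_1$. For $n=0$, relation (3) reads

$$\|w\|\le\|v-z_0-h\|-\langle u_1^*,h\rangle+\lambda^2r_1\qquad(v\in F,\ \|h\|\le r_1).$$

With $h:=0$ it gives $\|w\|\le d_F(z_0)+\lambda^2r_1\le1+2\lambda$. With $v:=u_1$ and $h:=-r_1w/\|w\|$ it gives $\langle u_1^*,w\rangle\ge(1-\lambda^2)\|w\|$. By (2) and (4), we have $\|u_1^*\|\le1$, $\|u^*-u_1^*\|\le2\lambda$, and $\|(x-u)-w\|\le2\lambda$. It follows that

$$\|u^*\|\le1+2\lambda,\qquad\|x-u\|\le1+4\lambda,\qquad\langle u^*,x-u\rangle\ge1-6\lambda .$$

If $\lambda$ was chosen small enough, the pair $(u,u^*/(1+2\lambda))$ has the required properties. $\square$

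## 3. From a constraint qualification to an error bound.

Let $\theta,\sigma,\varepsilon$ be positive numbers, and set $V:=B(\overline y,\sigma)$. We consider the metric coderivative constraint qualification and the two regularity conditions of [13], in the following form.

**(MCCQ)** For every $u\in F$ near $\overline x$ and every $u^*\in\partial d_F(u)$, there exist $v\in G(u)\cap C\cap V$ and $v^*\in\partial d_C(v)$ such that $u^*\in D^*G(u,v)(\theta v^*)$.

**(R1)** For every $x$ near $\overline x$, one has $g_{C,G}(x)=\inf\{d_C(y):y\in G(x)\cap V\}$.

**(R2)** For all $u,x$ near $\overline x$, $v\in G(u)\cap C\cap V$, $y\in G(x)\cap V$, $v^*\in B_{Y^*}$, and $u^*\in D^*G(u,v)(v^*)$, one has

$$\langle u^*,x-u\rangle-\langle v^*,y-v\rangle\le\varepsilon\|x-u\| .$$

**THEOREM 3.** *Let $X$ be an Asplund space, let $F$ be closed, and let $C$ be closed and convex. Suppose that* (MCCQ), (R1), *and* (R2) *hold for some $\theta,\sigma,\varepsilon>0$ with $\varepsilon\theta<1$. Then* (EB) *holds with $\beta:=\theta/(1-\varepsilon\theta)$.*

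*Proof.* Let the three conditions hold on $B(\overline x,\rho)$. Take $x\in B(\overline x,\rho/3)\setminus F$ and $\eta\in\,]0,1-\varepsilon\theta[$, and let $u,u^*$ be given by Proposition 2. Since $\|x-u\|\le2\|x-\overline x\|$, we have $u\in B(\overline x,\rho)$. By (1), $u^*\in\partial d_F(u)$, so (MCCQ) provides $v$ and $v^*\in\partial d_C(v)$ with $u^*/\theta\in D^*G(u,v)(v^*)$.

As $d_C$ is convex and has Lipschitz rate $1$, we have $\|v^*\|\le1$ and $\langle v^*,y-v\rangle\le d_C(y)$ for all $y\in Y$. For $y\in G(x)\cap V$, condition (R2) therefore gives

$$(1-\eta)\|x-u\|\le\langle u^*,x-u\rangle\le\theta d_C(y)+\varepsilon\theta\|x-u\| .\tag{5}$$

Taking the infimum over $y$ and using (R1), we get $(1-\eta-\varepsilon\theta)d_F(x)\le\theta g_{C,G}(x)$. It remains to let $\eta\to0$. $\square$

*Remark.* Theorem 3 is [13, Thm. 15], with three points of its formulation settled in the way its proof requires.

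(a) The convexity of $C$ is absent from the printed statement but is invoked in the proof. Without it the statement is false (Example 1).

(b) The printed condition (R2) has a plus sign before $\langle v^*,y-v\rangle$. The proof in [13], like the verification given there for smooth maps, uses the minus sign.

(c) The printed condition (R2) supplies, for each $\varepsilon$, a neighborhood of $\overline y$ that need not contain the points $v$ of (MCCQ), although the proof applies it at these points. The neighborhoods must be matched (Example 2). One may require (R2) for every $\varepsilon$ with the $\sigma$ of (MCCQ), or (MCCQ) for every $\sigma$ with the same $\theta$.

Under either reading in (c), Theorem 3 applies with $\varepsilon$ arbitrarily small. It then gives (EB) for every $\beta>\theta$, which is the full quantitative conclusion of [13]. Its hypotheses are slightly weaker than those of [13]: a single $\varepsilon<1/\theta$ suffices, and $v$ may depend on $u^*$.

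The single-valued statement [13, Thm. 14] follows, without its composition rule and with $Y$ an arbitrary Banach space.

**COROLLARY 4.** *Let $X$ be an Asplund space, $F$ closed, and $C$ closed and convex. Let $G:=g$ be a map of class $C^1$ near $\overline x$. If $\partial d_F(u)\subset g'(u)^{\intercal}(\theta\partial d_C(g(u)))$ for all $u\in F$ near $\overline x$, then* (EB) *holds for every $\beta>\theta$.*

*Proof.* Here $D^*G(u,g(u))(v^*)=\{g'(u)^{\intercal}v^*\}$. By continuity of $g$, conditions (MCCQ) and (R1) hold for every $\sigma$. The left-hand side of (R2) is at most $\|g(x)-g(u)-g'(u)(x-u)\|$, so (R2) holds for every $\varepsilon$ by the mean value theorem. $\square$

## 4. Multipliers and compatibility.

For completeness we close the cycle of implications. In this section $X$ is any Banach space and $\partial$ is an abstract subdifferential. Normal cones are the subdifferentials of indicator functions, and all conditions are read accordingly. We assume the following properties.

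- $\partial$ is the usual subdifferential on convex functions.
- $\partial(c\varphi)=c\,\partial\varphi$ for $c>0$.
- $\partial d_F(u)\subset\partial\varphi(u)$ whenever $u\in F$ and, near $u$, the function $\varphi$ is lower semicontinuous, vanishes on $F$, and majorizes $d_F$.

The Fréchet subdifferential has these properties. We call $\partial$ *reliable* if $0\in\partial f(u)+\partial\varphi(u)$ whenever $f,\varphi$ are Lipschitzian near $u$ and $u$ is a local minimizer of $f+\varphi$.

We use the following versions of the metric compatibility and multiplier conditions of [13].

**(MC)** The function $g_{C,G}$ is lower semicontinuous near $\overline x$. For $u\in F$ near $\overline x$, each element of $\partial g_{C,G}(u)$ lies in $D^*G(u,v)(v^*)$ for some $v\in G(u)\cap C\cap V$ and $v^*\in\partial d_C(v)$.

**(ML)** There is $\rho>0$ with the following property. If $u\in F\cap B(\overline x,\rho)$ is a local minimizer on $F$ of a function $f$ with Lipschitz rate $\kappa>0$ near $u$, then $0\in\partial f(u)+D^*G(u,v)(\kappa\theta v^*)$ for some $v\in G(u)\cap C\cap V$ and $v^*\in\partial d_C(v)$.

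Assertions (a) and (b) below, with their proofs, are those of [13, Thms. 13 and 5]. Assertion (c) tests (ML) on convex objective functions, in the spirit of [1], and so needs no Fréchet normals.

**PROPOSITION 5.** (a) *If* (EB) *and* (MC) *hold, then* (MCCQ) *holds with $\theta:=\beta$.*

(b) *If $\partial$ is reliable, then* (MCCQ) *implies* (ML).

(c) *If $C$ is convex and* (ML), (R1), (R2) *hold with $\varepsilon\theta<1$, then* (EB) *holds with $\beta:=\theta/(1-\varepsilon\theta)$.*

*Proof.* (a) The function $\beta g_{C,G}$ vanishes on $F$ and majorizes $d_F$ near $\overline x$. Hence $\partial d_F(u)\subset\beta\partial g_{C,G}(u)$ for $u\in F$ near $\overline x$, and (MC) applies.

(b) Let $u$, $f$, and $\kappa$ be as in (ML). Comparing $f$ at a point near $u$ with its values at almost nearest points of $F$, we see that $u$ is a local minimizer of $f+\kappa d_F$ (this is Clarke's penalization [4, Prop. 2.4.3]). Thus $-\kappa u^*\in\partial f(u)$ for some $u^*\in\partial d_F(u)$, and (MCCQ) applies to $u^*$.

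(c) Let $x\notin F$ be near $\overline x$, and let $\eta>0$ be small. Apply Ekeland's principle [6] to $\|\cdot-x\|$ on the complete space $F$, starting from $\overline x$. It gives $u\in F$ with $\|u-x\|\le\|\overline x-x\|$ that minimizes $f:=\|\cdot-x\|+\eta\|\cdot-u\|$ on $F$. By (ML), some $u^*\in-\partial f(u)$ lies in $D^*G(u,v)((1+\eta)\theta v^*)$, with $v,v^*$ as in that condition. Since $f$ is convex,

$$\langle u^*,x-u\rangle\ge f(u)-f(x)=(1-\eta)\|x-u\| .$$

Thus (5) holds with $(1+\eta)\theta$ in place of $\theta$, and we conclude as in Theorem 3. $\square$

## 5. Illustrations of the assumptions.

We return to the Fréchet subdifferential. The first two examples justify the remark following Theorem 3. That a qualification condition alone does not give an error bound in nonconvex situations is already known; see [17, Ex. 4.5].

*Example 1 (convexity of $C$).* Let $X:=\mathbb R$, let $Y:=\mathbb R^2$ be Euclidean, and let $G(x):=\{(x,0)\}$ and $\overline x:=0$. Set

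$$F:=\{0\}\cup\{2^{-n}:n\ge0\},\qquad C:=(F\times\{0\})\cup\{(3\cdot2^{-n},4^{-n}):n\ge2\}.$$

Then $F$ is the feasible set. As $G$ is linear, (R1) and (R2) hold for all $\sigma$ and $\varepsilon$.

For $u\in F\setminus\{0\}$, the point $(u,0)$ is isolated in $C$, so $\partial d_C(u,0)$ is the unit ball. At the origin, $\partial d_F(0)\subset[-1,0]$, and $[-1,0]\times\{0\}\subset\partial d_C(0,0)$ because $C\subset\mathbb R_+\times\mathbb R$. Hence (MCCQ) holds with $\theta=1$ for every $\sigma$. However, (EB) fails: at $x:=3\cdot2^{-n}$ one has $d_F(x)=2^{-n}$ and $g_{C,G}(x)\le4^{-n}$.

*Example 2 (the neighborhood $V$).* With the same spaces, let $C:=\{0\}\times\mathbb R$, $\overline x:=0$, and $\overline y:=(0,0)$. Let the graph of $G$ consist of the points $(x,(x^2,t))$ with $x\in\mathbb R$ and $t\le1$, together with the isolated point $(0,(0,2))$. Then $F=\{0\}$ and $g_{C,G}(x)=x^2$, so (EB) fails, while (R1) holds for every $\sigma$.

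For $v=(0,t)$ with $|t|<1$, the relation $u^*\in D^*G(0,v)(v^*)$ forces $u^*=0$ and $v^*\in\mathbb R\times\{0\}$. Thus (R2) holds with $\sigma=1$ for every $\varepsilon$. On the other hand, $D^*G(0,(0,2))(0)=\mathbb R$, so (MCCQ) holds with $\sigma=3$ for every $\theta$.

*Example 3 (the Asplund property).* Let $F$ be a closed subset of a Banach space $X$, and let $\overline x$ be a boundary point of $F$. Suppose that $N(F,u)=\{0\}$ for all $u\in F$ near $\overline x$. Take $Y:=\mathbb R$, $C:=\{0\}$, and $G(x):=\{d_F(x)^2\}$.

For $u\in F$ one has $d_F(x)^2\le\|x-u\|^2$, hence $D^*G(u,0)(v^*)=\{0\}$ for all $v^*$. Conditions (MCCQ), (R1), and (R2) therefore hold for all $\theta,\sigma,\varepsilon$. But (EB) fails, since $d_F$ takes arbitrarily small positive values near $\overline x$.

Consequently, if Theorem 3 is valid in a space $X$, the points with a nonzero Fréchet normal are dense in the boundary of every closed subset of $X$. This property characterizes Asplund spaces [9], [12, Cor. 2.21]. Other characterizations of these spaces through metric subregularity are given in [15].

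## 6. Synopsis.

In the diagram below, (R) denotes (R1) and (R2) with $\varepsilon\theta<1$, together with the convexity of $C$. Each label refers to the statement proving the implication, and $F$ is closed throughout.

$$\begin{array}{ccccc}
(\mathrm{EB})\wedge(\mathrm{MC})&\overset{5(a)}{\Longrightarrow}&(\mathrm{MCCQ})&\overset{5(b)}{\Longrightarrow}&(\mathrm{ML})\\[6pt]
(\mathrm{MCCQ})\wedge(\mathrm R)&\overset{3}{\Longrightarrow}&(\mathrm{EB})&\overset{5(c)}{\Longleftarrow}&(\mathrm{ML})\wedge(\mathrm R)
\end{array}$$

Arrow 3 concerns the Fréchet subdifferential on an Asplund space. The other arrows hold in any Banach space for a subdifferential as in section 4, which must be reliable for 5(b).
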